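# Clusterwise False Discovery Rate Control for Gaussian Fields with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures that control the clusterwise false discovery rate (FDR) are usually calibrated by the rate at which noise produces clusters, and this rate depends on the noise covariance. We show that for Gaussian noise of unit variance the covariance can asymptotically be dispensed with. We construct a randomized procedure whose only inputs are a level $\alpha\le 1/2$ and one map of z-scores on a lattice cube with $n$ sites. Its clusterwise FDR is at most $\alpha+C(\log n)^{-1/12}$, with $C$ absolute, for every signal and every correlation matrix.

In a matched-filter model this guarantee costs no fixed fraction of $\alpha$. Suppose that the correlation has finite range and is Hölder continuous on the scale of that range, which is unknown and may grow polynomially in $n$. Suppose that the signal consists of many sparse, randomly placed components, matched to the smoother, with a common amplitude at the detection boundary. Then the marginal FDR of the procedure tends to $\alpha$. For large $n$ it detects more components on average than any procedure with comparably localized clusters and marginal FDR at most a fixed $\alpha'<\alpha$, even one that knows the covariance and the signal model. The results are asymptotic, and the error terms decay slowly.

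# Chapter 1. Introduction

Brain images, genome scans and disease maps often reach the analyst as fields of correlated z-scores, and the findings are reported as regions. Siegmund, Zhang and Yakir [24] proposed controlling the expected fraction of reported regions that contain no signal. Chouldechova [7] developed their proposal, adding rules for merging fragmented clusters and for *thinning* clusters according to size. These methods all require $\lambda_z$, the mean number of noise clusters at level $z$. That number depends on the covariance, and misspecified covariance models are a documented source of false clusters [11].

Chouldechova asks which smoother and thinning rule detect the most signal components, and notes that $\lambda_z$ is hard to obtain in higher dimensions [7, §4.2]. We address the two problems together. There is a weighted form of cluster size that can be calibrated without $\lambda_z$, and in a matched-filter model it is asymptotically as powerful as any rule with localized clusters.

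### Chapter outline

Section 1.1 fixes notation, Section 1.2 states the results, and Section 1.3 discusses earlier work. Chapter 2 constructs the procedure and proves its validity. Chapter 3 treats power. The longer proofs are in Appendix A.

## 1.1 Statement of the problem

Let $D=\{1,\dots,T\}^d$ and $n=T^d\ge3$, with distances measured in the sup norm. We observe the smoothed and standardized map
$$X(t)=\mu(t)+\epsilon(t),\qquad t\in D,$$
where $\epsilon$ is a centred Gaussian vector with unit variances. Its correlation matrix $\rho$ is unknown and may be singular.

A procedure reports disjoint nonempty subsets of $D$, called clusters. A cluster is *false* if $\mu\le0$ throughout it. For $\mu\ge 0$ this is the definition of [7], applied to the smoothed signal. If the smoother has a compactly supported kernel, a true cluster meets the unsmoothed support once it is enlarged by the kernel radius.

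**Key notation.**

- $R$ and $V$ are the numbers of reported and of false clusters.
- $\mathrm{FDP}=V/\max(R,1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.
- $\phi$, $\Phi$ and $\bar\Phi$ are the standard normal density, distribution function and tail.
- $0<\alpha\le1/2$ is the target level, and $a=\alpha/(1-\alpha)$.

## 1.2 Main results

The *adaptive mass procedure* is defined in Section 2.3. It uses $X$, $\alpha$ and one independent uniform random variable.

**Theorem 1.1 (Control).** *There is an absolute constant $C$ such that, for every $d$, $n$, $\mu$ and $\rho$, the adaptive mass procedure satisfies*
$$\mathrm{FDR}\le\alpha+C(\log n)^{-1/12}.$$

The theorem assumes no stationarity, smoothness, mixing or sign condition on $\rho$. False clusters need not be approximately Poisson, nor independent of true ones.

For power we use a matched-filter version of the generative model in [7, §2.1]. Let $n\to\infty$ with $d$, $b\in\mathbb R$ and $C_0,c_0,\beta>0$ fixed. The matrix $\rho$, the integer $r\ge1$ and the number $K$ may depend on $n$.

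- **(A1)** $\rho(s,t)=0$ for $|s-t|>r$, and $1-\rho(s,t)\le C_0(|s-t|/r)^\beta$ for all $s,t$.
- **(A2)** Independently of each other and of $\epsilon$, sites are *centres* with probability $K/n$, and $\mu=A\sum_{\text{centres }s}\rho(s,\cdot)$. Here $K\ge(\log n)^3$ and $Kr^d\le n^{1-c_0}$.
- **(A3)** $A=\theta+b$, where $\theta=\sqrt{2\log(n/(Kr^d))}$.

A centre $s$ is *detected* if a reported cluster meets $D_s=\{t:\rho(s,t)>0\}$. Let $H$ be the number of detected centres, and define the marginal FDR by
$$\mathrm{mFDR}=\frac{\mathbb EV}{\mathbb EV+\mathbb EH}.$$
Call a possibly randomized procedure *local* if its clusters have diameter at most $r\exp\{4(\log n)^{1/6}\}$. Some such restriction is needed, since the single cluster $D$ detects everything.

**Theorem 1.2 (Efficiency).** *Assume (A1)–(A3), and let $H$ refer to the adaptive mass procedure.*

*(a) Its mFDR tends to $\alpha$, and $\mathbb EH/K\to\Phi(b)$. Its clusters obey the diameter bound above with probability $1-O(n^{-10})$.*

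*(b) For each $0<\alpha'<\alpha$ there is $c>0$ such that, for all large $n$, every local procedure with $\mathrm{mFDR}\le\alpha'$ detects a number $H'$ of centres satisfying*
$$\mathbb EH'\le \mathbb EH-\frac{cK}{\sqrt{\log n}}.$$
*The competing procedure may depend on $\rho$, $r$, $K$ and $A$.*

The scale $K/\sqrt{\log n}$ is the relevant one: in this model, changing the level by a constant factor changes the expected number of detections by that order. Part (b) says that knowing the whole model is worth less than any fixed increase in the level.

The comparison also covers other smoothers. Suppose the raw data are $y=A\sum_s h_s+N(0,\Sigma)$, with $h_t^\top\Sigma^{-1}h_t=1$. The matched filter $X(t)=h_t^\top\Sigma^{-1}y$ has a mean of the form in (A2) and is sufficient for the set of centres. Any rule based on $y$ is thus equivalent to a randomized rule based on $X$. Box signals in white noise with a matching box smoother, the running example of [7], give $\beta=1$.

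## 1.3 Literature review

**Cluster inference.** The methods of [7, 24] need $\lambda_z$ and a Poisson approximation. Testing of local maxima [6, 21] needs their null height distribution. Laws for the extent and mass of clusters of smooth Gaussian fields are derived in [5], and [25] estimates the geometry of the field from replicates. We know of no earlier procedure shown to have both properties in Section 1.2.

**Average likelihood ratios.** Our statistic is a local average likelihood ratio, as in [13]. Chan [4] discovered that, for scan fields, the null tail of such a statistic is asymptotically free of the covariance. Heavy-tailed combination tests [18, 26] rest on a related fact, and our Lemma A.1 is a variant of Chan's result. The exact bound at a fixed level is due to Gozlan, Madiman, Roberto and Samson, and independently to van Handel [15]. Our contribution is to choose the level and the spatial scale from the same map, under arbitrary correlation, without losing a constant factor.

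**FDR under dependence.** The Benjamini–Hochberg (BH) procedure [1] is valid under positive regression dependence, and in general after a logarithmic correction [2]. For two-sided Gaussian tests it can fail [8], by an unbounded factor [17]. Other guarantees use a known covariance [12], an independent estimate of it [14], a dependency graph [19], or decay of correlations [22]. Ramdas [20] treats two-sided tests with an arbitrary unknown Gaussian covariance. All of these concern a fixed list of hypotheses.

**Techniques.** We borrow the change of measure by a sum of likelihood ratios from [23], and conditioning on the residual of one coordinate from [12]. Testing stability before reporting follows the propose-test-release idea of [9]. Random rounding is used as in the theory of reproducible algorithms [16].

# Chapter 2. Thinning by Mass

### Chapter outline

Section 2.1 defines the thinning rule. Section 2.2 selects its level, and Section 2.3 selects its spatial scale. In the first two sections $D$ may be any finite set.

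## 2.1 Clusters at a fixed level

Partition $D$ into $M$ nonempty *cells*. They serve as a merging rule, since exceedances in one cell form one cluster. For a cell $B$ and $z>0$, define the cluster and its *mass* by
$$C_z(B)=\{t\in B:X(t)>z-1\},\qquad m_z(B)=\frac1{|B|}\sum_{t\in C_z(B)}e^{z(X(t)-z)}.$$
We keep the cluster when $m_z(B)\ge1$.

The motivation is the clumping relation $\lambda_z\,\mathbb E|C|\approx n\bar\Phi(z)$ used in [7, §2.1]. Smoother noise has fewer and larger clusters, so a suitable size requirement can cancel the effect of smoothness.

We analyse the rule through the soft maximum
$$Q_z(B;x)=\frac1z\log\Big(\frac1{|B|}\sum_{t\in B}e^{zx(t)}\Big).$$
It is convex in $x$, nondecreasing in $z$, and 1-Lipschitz in $x$ for the sup norm. Clearly
$$m_z(B)\le e^{z(Q_z(B;X)-z)}\le m_z(B)+e^{-z}. \tag{2.1}$$
On a false cluster $X\le\epsilon$, so
$$C_z(B)\text{ false}\quad\Longrightarrow\quad m_z(B)\le e^{z(Q_z(B;\epsilon)-z)}. \tag{2.2}$$

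Theorem 1.4 of [15] states that if $Z$ is a standard Gaussian vector, $f$ is convex and $\mathbb Ee^{f(Z)}=1$, then $\mathbb P(f(Z)\ge x)\le\bar\Phi(\sqrt{2x})$ for $x\ge0$. Taking $f=zQ_z-z^2/2$ gives
$$\mathbb P(Q_z(B;\epsilon)\ge u)\le\bar\Phi\big(\sqrt{u^2-(u-z)^2}\big),\qquad u\ge z/2. \tag{2.3}$$
Since $Q_z\le Q_u$ when $z\le u$, it follows that
$$\mathbb P(Q_z(B;\epsilon)\ge u)\le\bar\Phi(u),\qquad u\ge z. \tag{2.4}$$
At a fixed level, therefore, $\mathbb EV\le M\bar\Phi(z)$ for every covariance.

## 2.2 Choosing the level

A level chosen from the data may be strongly dependent on the false clusters. We guard against this in two ways. The count that justifies a level is taken slightly above that level, and we require the level to move little when the count is taken much higher.

> **Mass procedure.** Given the cells and a floor $z_0>1$, put $\Delta=z_0^{-1/2}$, $w=\sqrt{\log z_0}$ and $\kappa=(1-\alpha)/(1+\alpha)$.
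>
> 1. Let $N(v)=\max\big(\kappa,\ \#\{B:Q_{z_0}(B;X)\ge v\}\big)$.
> 2. Let $\zeta(s)=\min\{v\ge z_0: M\bar\Phi(v)\le aN(v+8\Delta+s)\}$ and $\hat z=\zeta(0)$.
> 3. If $\zeta(2w)>\hat z+\Delta$, report nothing.
> 4. Otherwise report every $C_{\hat z}(B)$ with $m_{\hat z}(B)\ge1$.

The minimum exists because $N$ is upper semicontinuous and at least $\kappa$.

**Theorem 2.1 (Control with given cells).** *For every partition, $\mu$ and $\rho$, the mass procedure has $\mathrm{FDR}\le\alpha+Cz_0^{-1/3}$, where $C$ is absolute.*

The bound does not depend on the sizes of the cells. Since no geometry is used, $D$ may index scan windows of many shapes and bandwidths, a setting raised in [7, §4.2.3].

The proof uses two lemmas. The first shows that a stable choice is nearly deterministic.

**Lemma 2.2.** *Let $f(x,s)$ be real valued and Borel in $x$. Suppose $f(x,s)\le f(x',s+w)$ whenever $\|x-x'\|_\infty\le w$ and $s\in\{0,w\}$. If $f_*$ is a median of $f(X,w)$, then*
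$$\mathbb P\big(f(X,0)\le f_*\le f(X,2w)\big)\ge1-2\bar\Phi(w).$$

*Proof.* Write $\epsilon=\Gamma Z$, with $Z$ standard Gaussian and $\Gamma$ having unit rows. Then $\|\Gamma(Z-Z')\|_\infty\le\|Z-Z'\|_2$. By Gaussian isoperimetry [3], the Euclidean $w$-neighbourhood of a set of measure at least $1/2$ has measure at least $\Phi(w)$. Apply this to $\{f(X,w)\le f_*\}$ and to $\{f(X,w)\ge f_*\}$. □

The second lemma extends (2.4) to a level that moves within a window of width $\Delta$. The tail $\bar\Phi$ changes by a factor of at least about $e^{\sqrt{z_0}}$ across this window, so the fixed-level bound does not suffice.

**Lemma 2.3 (Crossing lemma).** *Fix a cell $B$ and $z\ge z_0$, where $z_0$ exceeds an absolute constant. Write $Q(e)=Q_z(B;e)$. Let $G:\mathbb R^D\to[0,1/\bar\Phi(z)]$ be Borel. Suppose that whenever $G(e)>0$,*

*(i) $Q(e)\ge z-\Delta$, and*

*(ii) $G(e')\le1/\bar\Phi(Q(e)\wedge z)$ for all $e'$ with $\|e'-e\|_\infty\le4\Delta$.*

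*Then $\mathbb EG(\epsilon)\le1+Cz_0^{-1/3}$, with $C$ absolute.*

The proof is in Appendix A.

*Proof (Theorem 2.1).* We may assume $z_0$ is large. The function $\zeta$ satisfies the hypothesis of Lemma 2.2. Let $z\ge z_0$ be a median of $\zeta(w)$. Outside an event of probability at most $2\bar\Phi(w)\le z_0^{-1/2}$, either nothing is reported or the event
$$E=\{z-\Delta\le\hat z\le z\}$$
occurs. It therefore suffices to bound $\mathbb E(\mathrm{FDP};E)$ for the procedure with step 3 omitted.

Call $B$ *high* if $Q_{z_0}(B;X)\ge\hat z+3\Delta$. By (2.1), a high cell has mass at least $e^{3\hat z\Delta}-e^{-\hat z}\ge e^{2\hat z\Delta}$, so its cluster is reported. Let $V_1$ count the false clusters in high cells, and let $N_*=N(\hat z+3\Delta)$. We claim that
$$\mathrm{FDP}\le\alpha^2+(1-\alpha)^2\frac V{N_*}+\frac{V_1}{N_*}. \tag{2.5}$$
If some cell is high, then $R\ge N_*+V-V_1$, and (2.5) follows from the tangent bound $y/(1+y)\le\alpha^2+(1-\alpha)^2y$. If none is high, then $N_*=\kappa$, and the right side is at least 1 whenever $V\ge1$.

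On $E$, the definition of $\hat z$ gives $N_*\ge M\bar\Phi(z)/a$. By (2.2), a high cell with a false cluster has $Q_z(B;\epsilon)\ge\hat z+2\Delta\ge z+\Delta$. Hence (2.4) yields
$$\mathbb E(V_1/N_*;E)\le a\,\bar\Phi(z+\Delta)/\bar\Phi(z)\le e^{-\sqrt{z_0}}.$$

Now fix $B$, and regard
$$G=\frac{M}{aN_*}\,\mathbb 1\{E\text{ occurs and }B\text{ yields a false cluster}\}$$
as a function of the noise vector $e$. We have $G\le1/\bar\Phi(z)$. If $G(e)>0$, then (2.2) gives $Q(e)\wedge z\ge\hat z(e)\ge z-\Delta$, which is (i).

To check (ii), suppose also that $G(e')>0$ and $\|e'-e\|_\infty\le4\Delta$. Then $\hat z(e')\le\hat z(e)+\Delta$. Indicating the noise vector by a subscript, we obtain
$$N_*(e')\ge N_e(\hat z(e)+8\Delta)\ge \frac{M\bar\Phi(\hat z(e))}{a}\ge \frac{M\bar\Phi(Q(e)\wedge z)}{a}.$$
This proves (ii).

Summing Lemma 2.3 over the cells gives $\mathbb E(V/N_*;E)\le a(1+Cz_0^{-1/3})$. Since $\alpha^2+(1-\alpha)^2a=\alpha$, the theorem follows from (2.5). □

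## 2.3 Choosing the cells

Efficiency requires cells somewhat larger than the correlation range. We estimate that range crudely and then round the estimate at random.

> **Adaptive mass procedure.** Put $g=(\log n)^{1/12}$, $z_0=g^4$ and $w=\sqrt{\log z_0}$. Let $\ell(h)$ be the largest side length of a cube in $D$ on which $X\ge h$, or 1 if there is no such cube.
>
> 1. If $\log\ell(0)-\log\ell(2w)>g$, report nothing.
> 2. Draw $U$ uniformly on $[0,1]$. Let $\sigma$ be the smallest point of $g^2(U+\mathbb Z)$ that is at least $\log\ell(0)+g^2$, and put $\tau=\lceil e^\sigma\rceil$.
> 3. Starting from a corner, cut $D$ into cubes of side $\tau$, truncated at the boundary. Run the mass procedure with these cells and floor $z_0$.

*Proof (Theorem 1.1).* Apply Lemma 2.2 to $f=-\log\ell$. There is a deterministic $\sigma_*$ such that, outside an event of probability at most $g^{-2}$, either step 1 stops the procedure or $\log\ell(0)\in[\sigma_*,\sigma_*+g]$.

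With probability at least $1-1/g$, this interval contains no point of $g^2(U+\mathbb Z)$. In that case $\tau$ equals the value $\tau_*(U)$ obtained by using $\sigma_*$ in place of $\log\ell(0)$.

Thus, outside an event of probability at most $g^{-2}+g^{-1}$, the output is empty or agrees with that of the mass procedure with side $\tau_*(U)$. Theorem 2.1 applies to the latter conditionally on $U$. Hence $\mathrm{FDR}\le\alpha+Cg^{-4/3}+g^{-2}+g^{-1}$. □

# Chapter 3. Comparison to Procedures that Know the Covariance

### Chapter outline

Throughout this chapter we assume (A1)–(A3), so that $\theta\asymp\sqrt{\log n}=g^6$. Section 3.1 introduces a power curve that bounds every local procedure and is attained by ours. Section 3.2 deduces Theorem 1.2.

## 3.1 The power curve

For a site $s$ and a constant $c>0$, put $X_s=\epsilon+A\rho(s,\cdot)$ and
$$Y_s=\sum_{t\in D_s}e^{AX_s(t)-A^2/2},\qquad y_c=\frac{n\,\phi(b)}{cK\theta},\qquad p(c)=\frac1n\sum_{s\in D}\mathbb P(Y_s\ge y_c).$$
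The next three propositions identify $p(c)$ as the power available when $cK$ false clusters are allowed on average. They are proved in Appendix A.

**Proposition 3.1.** *For each $c>0$, $p(c)\to\Phi(b)$. If $c<c'$, then $\liminf\theta\,(p(c')-p(c))>0$.*

**Proposition 3.2 (Upper bound).** *Let $0<c<c'$. Uniformly over local procedures with $\mathbb EV\le cK$,*
$$\mathbb EH\le Kp(c')+o(K/\theta).$$

**Proposition 3.3 (Attainment).** *The adaptive mass procedure has $\mathbb EV\le(a\Phi(b)+o(1))K$. For every $0<c<a\Phi(b)$ it has*
$$\mathbb EH\ge Kp(c)-o(K/\theta).$$
*With probability $1-O(n^{-10})$, its clusters have diameter at most $re^{3g^2}$.*

## 3.2 Efficiency

*Proof (Theorem 1.2).* We begin with (b). Put $a'=\alpha'/(1-\alpha')$ and choose constants
$$a'\Phi(b)<c_1<c_2<c_3<a\Phi(b).$$
A competitor satisfies $\mathbb EV'\le a'\mathbb EH'\le a'K$. Propositions 3.1 and 3.2 then give $\mathbb EH'\le(\Phi(b)+o(1))K$, so $\mathbb EV'\le c_1K$ for large $n$. A second use of Proposition 3.2, together with Proposition 3.3, gives
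$$\mathbb EH-\mathbb EH'\ge K\big(p(c_3)-p(c_2)\big)-o(K/\theta).$$
Proposition 3.1 completes the proof of (b).

For (a), delete any oversized clusters from the output of our procedure. The result is local, and $\mathbb EV$ and $\mathbb EH$ change by $o(1)$ because $V,H\le n$. The three propositions give $\mathbb EH/K\to\Phi(b)$ and $\limsup\mathrm{mFDR}\le\alpha$. If the lower limit were less than $\alpha$, then (b) would apply to the modified procedure along a subsequence. This is impossible, since $K/\theta\to\infty$. □

# Chapter 4. Conclusion

## 4.1 Summary

For unit-variance Gaussian noise, one procedure controls the clusterwise FDR asymptotically, uniformly over all signals and covariances. Under (A1)–(A3) it also exhausts its error budget, and it outperforms every local procedure whose marginal FDR is held at a smaller fixed level. In that model it answers the question in [7] about the best smoother and thinning rule, and it does so without computing $\lambda_z$.

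## 4.2 Future directions

**Moderate sample sizes.** The error term in Theorem 1.1 is uninformative at the sizes of present data sets, and the tuning constants were chosen to simplify the proofs. The procedure also reports nothing when a stability check fails. A practical version needs sharper constants and a fallback rule.

**Other signals and noise.** We prove optimality only for matched components of a common amplitude under finite-range dependence. Joint normality is used in both lemmas of Chapter 2, and we do not know how far it can be relaxed.

# Appendix A. Proofs

### Proof of Lemma 2.3

Since $|B|^{-1}\sum_{i\in B}e^{z(\epsilon(i)-Q(\epsilon))}=1$, it suffices to prove the stated bound for $\mathbb E[G(\epsilon)e^{z(\epsilon(i)-Q(\epsilon))}]$, for each $i\in B$.

Fix $i$ and write $\rho_j=\rho(i,j)$ and $\epsilon(j)=\rho_j\epsilon(i)+\xi_j$ for $j\in D$. The vector $\xi$ is independent of $\epsilon(i)$, and $\operatorname{Var}\xi_j=1-\rho_j^2$. Given $\xi$, let $e_x=(\rho_jx+\xi_j)_{j\in D}$ and $q(x)=Q(e_x)$. Then $q$ is convex and $\|e_x-e_{x'}\|_\infty\le|x-x'|$. We must bound $\mathbb E\int J(x)\,dx$, where
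$$J(x)=\phi(x)\,e^{z(x-q(x))}\,G(e_x).$$

Put $\Lambda=(z+1/z)e^{\Delta^2/2}$. For $u\le z$ we have $\phi(u)/\bar\Phi(u)\le z+1/z$. Completing the square shows that, if $u\in[z-\Delta,z]$ and $G(e_x)\le1/\bar\Phi(u)$, then
$$J(x)\le\Lambda\,e^{-(x-z)^2/2}\,e^{-z(q(x)-u)}. \tag{A.1}$$
When $G(e_x)>0$, conditions (i) and (ii) allow $u=q(x)\wedge z$. So $J(x)\le\Lambda e^{-(x-z)^2/2}$ everywhere.

*Negligible contributions.* The variable
$$W=\frac1{|B|}\sum_{j\in B}e^{z\xi_j-z^2(1-\rho_j^2)/2}$$
has mean 1, so $\mathbb P(W>z^2)\le z^{-2}$. This event contributes at most $\Lambda\sqrt{2\pi}/z^2$ to $\mathbb E\int J$. The region $|x-z|>2\sqrt{\log z}$ contributes at most the same amount.

*Slope at a crossing.* Suppose that $W\le z^2$, $|x_0-z|\le2\sqrt{\log z}$ and $G(e_{x_0})>0$. Let $\omega_j$, $j\in B$, be probability weights proportional to $\exp(ze_{x_0}(j))$. Then $q'(x_0)=\sum_j\omega_j\rho_j$. Substituting for $e^{z\xi_j}$ in $W$ gives
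$$W=\sum_{j\in B}\omega_j\exp\Big\{z(q(x_0)-z)-z\rho_j(x_0-z)+\tfrac12z^2(1-\rho_j)^2\Big\}.$$
By Jensen's inequality and (i),
$$2\log z\ge-z\Delta-2z\sqrt{\log z}+\tfrac12z^2(1-q'(x_0))^2.$$
Hence $q'(x_0)\ge1-\eta$ with $\eta=Cz^{-1/3}$, and $\eta\le1/2$ when $z_0$ is large. By convexity,
$$q(x)\ge q(x_0)+(1-\eta)(x-x_0)\qquad\text{for }x\ge x_0.$$

*Integration beyond the crossing.* On $[x_0,x_0+4\Delta]$ apply (A.1) with $u=q(x_0)\wedge z$, as (ii) permits. For larger $x$ apply it with $u=z$, and use (i). This gives
$$\int_{x_0}^\infty J\le\frac{\Lambda\,(1+e^{z\Delta-4z\Delta(1-\eta)})}{z(1-\eta)}\le\frac{\Lambda\,(1+e^{-z\Delta})}{z(1-\eta)}.$$
Let $x_0$ decrease to the infimum of the points with $|x_0-z|\le2\sqrt{\log z}$ and $G(e_{x_0})>0$. If there are no such points, that range contributes nothing. Altogether,
$$\mathbb E\int J\le\frac\Lambda z\left(\frac{1+e^{-z\Delta}}{1-\eta}+\frac{2\sqrt{2\pi}}z\right)\le1+Cz_0^{-1/3}.\qquad\square$$

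### Preliminaries for Chapter 3

We abbreviate "with probability $1-O(n^{-10})$" to *w.o.p.* Call a deterministic side length $\tau$ *admissible* if $g^2/2\le\log(\tau/r)\le5g^2$. All estimates below are uniform over admissible $\tau$ and over cells.

**Geometry.** We have $M\sim n/\tau^d$ and $\nu:=K\tau^d/n\le n^{-c_0/2}$. A cell is *full* if it is not truncated, and each cell has fewer than $3^d$ adjacent cells, diagonal ones included.

A site is *interior* if its cell is full and contains every lattice point within distance $e^{-g}\tau$ of the site. The fraction of sites that are not interior is $O(e^{-g}+\tau/T)=o(1/\theta)$.

A centre is *regular* if it is interior and no other centre lies in its cell or an adjacent one. The expected number of irregular centres is $o(K/\theta)$. On the cell of a regular centre $s$ we have $X=X_s$.

By a union bound, there is a constant $k_0$ such that w.o.p.
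$$\text{no cube of side }\lceil re^g\rceil\text{ contains more than }k_0\text{ centres.} \tag{A.2}$$

**Flatness.** Put $r'=r(\log n)^{-4/\beta}$. If $|t-t'|\le r'$, then by (A1) the standard deviation of $\epsilon(t)-\epsilon(t')$ is $O((\log n)^{-2})$. By Cauchy–Schwarz the same bound holds for $|\rho(s,t)-\rho(s,t')|$. Gaussian tail bounds and (A.2) show that w.o.p. the fields $\epsilon$, $X$ and all the $X_s$ are *flat*: they vary by at most $1/\theta$ between such pairs of sites.

Put $L=7dg^2$. In a full cell, at least $(r')^d$ sites lie within distance $r'$ of any given site. The cell also has an $r'$-net of at most $e^L$ points. For flat $x$, a full cell $B$ and $z_0\le z\le2\theta$, it follows that
$$\max_Bx-\frac Lz\le Q_z(B;x)\le\max_Bx,\qquad 0\le\partial_zQ_z(B;x)\le\frac L{z^2}. \tag{A.3}$$
The last bound uses $\partial_zQ_z\le(\max_Bx-Q_z)/z$. Note that $L/z_0\to0$.

For a full cell $B$, let $\mathbb P_0$ be the law of $\epsilon$, and let $\mathbb P_1^B$ be the law of $X_s$ with $s$ uniform on $B$. Write $Q=Q_A(B;\cdot)$. Then
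$$\frac{d\mathbb P_1^B}{d\mathbb P_0}=e^{AQ-A^2/2}. \tag{A.4}$$

**Lemma A.1.** *Uniformly for $u-A$ in a bounded set,*
$$\mathbb P_0(Q\ge u)\sim\bar\Phi(u),\qquad \mathbb P_1^B(Q\ge u)=\bar\Phi(u-A)+o(1).$$

*Proof.* Let $F(x)$ be the $\Phi(x)$-quantile of $Q$ under $\mathbb P_0$. Since $Q$ is a convex function of a Gaussian vector, $F$ is convex. This consequence of Ehrhard's inequality [10] is recorded in [15, Lemma 3.1 and §4].

By (A.3) and the net,
$$\bar\Phi(u+L/A)-O(n^{-10})\le\mathbb P_0(Q\ge u)\le e^L\bar\Phi(u-1/\theta)+O(n^{-10}).$$
As $\bar\Phi(3A/2)\ge n^{-3}$, we obtain $F(x)-x=O(L/\theta)$ on $[A/2,3A/2]$. By convexity, $F(x)-x$ is then $O(L/\theta^2)$-Lipschitz on $I=[3A/4,5A/4]$.

By (A.4), under $\mathbb P_1^B$ the variable $Q$ has the law of $F(Z_1)$, where $Z_1$ has density $e^{A(F(x)-x)}\phi(x-A)$. On the flatness event,
$$A+\epsilon(s)-L/A\le Q_A(B;X_s)\le A+\max_B\epsilon.$$
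The net gives $\max_B\epsilon=O_P(\sqrt L)$. Thus $Q/A\to1$ under $\mathbb P_1^B$, and $\mathbb P(Z_1\in I)\to1$.

On $I$ we have $A(F(x)-x)=A(F(A)-A)+o(1)|x-A|$. Integrating the density of $Z_1$ over $I$ forces $A(F(A)-A)\to0$. Therefore $F(x)=x+o(1/\theta)$ for bounded $x-A$, and $Z_1-A$ converges in law to $N(0,1)$. Both claims follow. □

### Proof of Proposition 3.1

Fix an admissible $\tau$ and define $u_c$ by $M\bar\Phi(u_c)=cK$. Normal tail asymptotics give, for $c\ne c'$,
$$u_c=\theta+o(1),\qquad u_c-u_{c'}\sim\frac{\log(c'/c)}\theta,\qquad \tau^de^{Au_c-A^2/2}\sim y_c. \tag{A.5}$$
Let $\bar p(c)$ be the average of $\mathbb P_1^B(Q\ge u_c)$ over full cells. For an interior site $s\in B$,
$$\tau^de^{AQ_A(B;X_s)-A^2/2}=Y_s+Y_s',$$
where $Y'_s\ge0$ is the corresponding sum over $B\setminus D_s$. On that set $X_s\le\epsilon$, so $\mathbb EY_s'\le\tau^d=O(\theta\nu)\,y_c$. Markov's inequality and (A.5) give, for $0<c_1<c<c_2$,
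$$p(c_1)-o(1/\theta)\le\bar p(c)\le p(c_2)+o(1/\theta). \tag{A.6}$$

Lemma A.1 gives $\bar p(c)\to\Phi(b)$. For $c<c'$, the same lemma with (A.4) and (A.5) gives
$$\bar p(c')-\bar p(c)\ge e^{Au_{c'}-A^2/2}\,\frac{(c'-c+o(1))K}M\sim\frac{\phi(b)}\theta\Big(1-\frac c{c'}\Big).$$
Applying (A.6) at intermediate constants transfers both conclusions to $p$. □

### Proof of Proposition 3.2

Take $\tau=\lfloor re^{5g^2}\rfloor$ and fix $c<c_1<c'$. For a full cell $B$, let $\delta_B$ indicate that some reported cluster is contained in $B$. Since $e^{-g}\tau\ge r+re^{4g^2}$, detection of an interior centre in $B$ forces $\delta_B=1$.

Condition on the event that the cells adjacent to $B$ contain no centre. For $j=0,1$, let $\gamma_j^B$ be the conditional probability that $\delta_B=1$, given further that $B$ contains exactly $j$ centres. When $j=0$, any cluster contained in $B$ is false. Summing over full cells,
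$$\mathbb EV\ge(1-3^d\nu)\sum_B\gamma_0^B,\qquad \mathbb EH\le\nu\sum_B\gamma_1^B+o(K/\theta).$$
The error term accounts for irregular centres.

The centres outside $B$ have the same law for $j=0$ and $j=1$. Given these centres, the two laws of $X$ are $\mathbb P_0$ and $\mathbb P_1^B$ translated by the same vector. Put $k=e^{Au_{c_1}-A^2/2}$. By (A.4) and the Neyman–Pearson lemma,
$$\gamma_1^B-k\gamma_0^B\le\mathbb P_1^B(Q\ge u_{c_1})-k\,\mathbb P_0(Q\ge u_{c_1}).$$
By Lemma A.1, $\sum_B\mathbb P_0(Q\ge u_{c_1})\sim c_1K$. For large $n$ this exceeds $\sum_B\gamma_0^B$, which is at most $(c+o(1))K$. There are at most $n/\tau^d$ full cells, so $\nu\sum_B\gamma_1^B\le K\bar p(c_1)$. Now apply (A.6). □

### Proof of Proposition 3.3

Steps 1–4 concern the mass procedure with a fixed admissible $\tau$. Fix constants
$$c<c'<c_1<a\Phi(b)<c_2<1,$$
and let $\delta>0$ be a sufficiently small constant.

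*Step 1: counts.* Consider a sum over cells of indicators, each determined by the noise in its cell and the centres at most two cells away. The sum splits into $5^d$ sums of independent indicators. If its mean is $m$, Bernstein's inequality places it within $\delta\max(m,K/\log n)$ of $m$, except with probability $e^{-\Omega(\log^2n)}$.

Let $N_0(v)$ count the cells with $Q_{z_0}(B;\epsilon)\ge v$. Let $N_1(v)$ count the cells that contain a regular centre and have $Q_{z_0}(B;X)\ge v$. A cell on which $\mu$ is not identically zero either contains a regular centre, or equals or adjoins the cell of an irregular one. The number of cells of the second kind has mean $o(K)$. Hence w.o.p., for all $v$,
$$N_1(v)\le N(v)\le N_0(v)+N_1(v)+\delta K.$$

Each of the following also holds w.o.p.

- (a) For a given deterministic $v=\theta+o(1)$, we have $|N_1(v)-\Phi(b)K|\le\delta K$. Indeed $Q_{z_0}=Q_A+o(1)$ by (A.3), so $\mathbb EN_1(v)\sim\Phi(b)K$ by Lemma A.1.
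- (b) We have $N_1(v)\le2K$ for all $v$, and $N_1(\theta+2w+1)\ge K/\log n$. For the latter, (A.3) gives $Q_{z_0}(B;X_s)\ge A+\epsilon(s)-o(1)$. The mean is therefore at least $\frac12K\bar\Phi(2w+2-b)=K(\log n)^{-2/3+o(1)}$.
- (c) We have $N_0(v+8\Delta)\le\delta\max(M\bar\Phi(v),K)$ for all $v\in[z_0,2\theta]$. To see this, round $v$ up to $v'\in z_0+\Delta\mathbb Z$. Then $N_0(v+8\Delta)\le N_0(v'+7\Delta)$, whose mean is at most $e^{-7\sqrt{z_0}}M\bar\Phi(v')$ by (2.4). Take a union bound over the $O(\theta/\Delta)$ values of $v'$.

*Step 2: the level.* By (a), $aN(u_{c_1}+8\Delta)\ge c_1K$, so $\hat z\le u_{c_1}$.

For $z_0\le v\le u_3$ we have $M\bar\Phi(v)\ge3K$. Since $a\le1$, (b) and (c) give $aN(v+8\Delta)<M\bar\Phi(v)$. For $u_3\le v\le u_{c_2}$, (c) and (a) at $u_3$ give
$$aN(v+8\Delta)\le(a\Phi(b)+5\delta)K<c_2K\le M\bar\Phi(v).$$
Thus w.o.p. $u_{c_2}\le\hat z\le u_{c_1}$.

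At $v=u_{c_2}+\Delta$, using (b) and $u_{c_2}\Delta\asymp g^4$, we have
$$M\bar\Phi(v)\le c_2Ke^{-u_{c_2}\Delta}\le aK/\log n\le aN(v+8\Delta+2w).$$
So $\zeta(2w)\le\hat z+\Delta$, and the stability check is passed.

*Step 3: false clusters.* By (2.2) and Step 2, a false cluster in $B$ requires $Q_{u_{c_1}}(B;\epsilon)\ge u_{c_2}$. By (2.3) and (A.5), this has probability at most $(1+o(1))\bar\Phi(u_{c_2})$. The concentration bound of Step 1 gives $V\le(c_2+2\delta)K$ w.o.p.

*Step 4: detections.* Let $s\in B$ be a regular centre with $Y_s\ge y_c$. By (A.5), for large $n$ both $Q_A(B;X)$ and $\max_{D_s}X$ are at least $u_{c'}$. Since $\hat z-A$ is bounded, (A.3) gives $Q_{\hat z}(B;X)\ge u_{c'}-o(1/\theta)$. By (2.1) and (A.5),
$$m_{\hat z}(B)\ge c_1/c'-o(1)>1.$$
So $C_{\hat z}(B)$ is reported, and it meets $D_s$ because $u_{c'}>\hat z$. Thus w.o.p. every such centre is detected.

*Step 5: the selected side length.* Let $k=\lceil\log^2n\rceil$. A cube of side $k(r+1)$ contains $k$ diagonal sites spaced $r+1$ apart, and their noise values are independent. Under (A.2), $\mu$ vanishes at all but at most $2k_0$ of them. Given the centres, $X\ge0$ throughout the cube with probability at most $2^{2k_0-k}$. A union bound gives $\ell(0)\le k(r+1)$ w.o.p.

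By (b), applied with any one admissible side length, w.o.p. some site has $X\ge2w+1$. Flatness then gives $\ell(2w)\ge r'$.

Consequently, w.o.p. both $\log\ell(0)$ and $\log\ell(2w)$ equal $\log r+O(\log\log n)$. The first check of the adaptive procedure is therefore passed. Given $U$, the selected $\tau$ is w.o.p. one of at most two deterministic values, each admissible and at most $re^{3g^2}$.

Apply Steps 1–4 to both values. The exceptional events contribute $o(1)$ to expectations, since $V,H\le n$. Letting $c_2\downarrow a\Phi(b)$ and $\delta\downarrow0$ gives the bound on $\mathbb EV$.

Finally, $Y_s$ is independent of the centres, so the expected number of centres with $Y_s\ge y_c$ is exactly $Kp(c)$. In expectation, only $o(K/\theta)$ centres are irregular for either side length. Step 4 now gives $\mathbb EH\ge Kp(c)-o(K/\theta)$. □
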